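# A Square-Root Law for Quadratic Minorization in MIMO Weighted Sum-Rate Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The WMMSE algorithm, fractional programming, XMMSE and their recent refinements maximize the weighted sum rate through minorizers that are affine in the interference covariance. We determine how much is gained by dropping this restriction while keeping the minorizer quadratic. Consider a MIMO interference channel of fixed size with per-transmitter power constraints, in which every direct and cross link has signal-to-noise ratio (SNR) at most $S$. We construct a closed-form quadratic minorizer and a damping schedule. For any fixed $\delta>0$, all channels and all initial points, the resulting minorization–maximization (MM) method reaches KKT residual $\epsilon$ after solving $O((\sqrt S/\epsilon)^{1+\delta})$ convex subproblems. We then give a four-link network and an initial point for which, when $S$ is large and $\epsilon$ is small, every MM method with globally valid Hermitian quadratic minorizers needs $\Omega(\sqrt S/\epsilon)$ iterations. On the same network, every MM method with interference-affine minorizers needs $\Omega(S/\epsilon)$. The optimal worst-case SNR exponent of quadratic minorization is therefore $1/2$, and no tightening within the WMMSE family brings the exponent below $1$. The new subproblems couple the transmitters, and the constant in the upper bound is not explicit.**

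***Index Terms*—Weighted sum-rate maximization, quadratic minorization, minorization–maximization, iteration complexity, interference alignment.**

## I. Introduction

Maximizing the weighted sum rate (WSR) of an interference network is NP-hard [1], so practical algorithms aim for a stationary point. The standard choices are the weighted minimum mean-square error (WMMSE) algorithm [2], [3] and fractional programming (FP) [4]. Both are minorization–maximization (MM) methods [5], and both are known to slow down at high SNR.

Recent work addresses this slowdown by tightening the minorizer. Yang and Zhao derived XMMSE from an integral representation of the rate [6]. In [7] they proved that its scalar minorizer has the least curvature among quadratics that are affine in the interference power. Jiao et al. [8] reached the same iteration through surrogate-enhanced FP. Khan [9] allowed an arbitrary dependence on the desired signal and identified the tightest interference-affine minorizer, the interference-conjugate transform (ICT). Shen [10] extended it to multiple streams. All of these methods treat the interference in the same way, and [9] attributes the remaining slowness of ICT to that shared feature.

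Less is known about iteration counts. Local rates for FP and an extrapolated variant are given in [11]. For single-antenna receivers, Shao et al. [12] prove an $O(1/\epsilon^2)$ bound for WMMSE and XMMSE that deteriorates with the SNR. Park et al. [13] observed that gradient ascent stalls near interference-aligning beamformers at high SNR. None of these results says how fast the best choice of minorizers can be.

This paper asks: *How many iterations does the best quadratic minorization need, and can a refinement of WMMSE or XMMSE match it?* We settle both questions in the worst case, at the level of exponents, for networks of fixed size with SNR at most $S$.

- **A balanced minorizer.** We lift the scalar XMMSE inequality to matrices through the eigenvalues of a matrix pencil. This gives a quadratic minorizer of the multi-stream WSR that is not affine in the interference covariance (Theorem 1).
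- **Upper bound.** With a suitable damping schedule, this minorizer reaches KKT residual $\epsilon$ within $O((\sqrt S/\epsilon)^{1+\delta})$ exactly solved convex subproblems, for any fixed $\delta>0$ (Theorem 3). No genericity or nondegeneracy is assumed.
- **Optimality.** On a four-link network, from a specified initial point, every MM method with globally valid Hermitian quadratic minorizers needs $\Omega(\sqrt S/\epsilon)$ iterations for large $S$ and small $\epsilon$ (Theorem 6).
- **A barrier for existing methods.** On that network, interference-affine minorizers need $\Omega(S/\epsilon)$ iterations. This covers the MM iterations of [2]–[10], without extrapolation. Arbitrary concave minorizers still need $\Omega(S^{1/4})$.

Three ingredients have precedents. Two-sided weights are used in iteratively reweighted least squares for low-rank recovery [14], [15], with geometric-mean weights for a smoothed log-determinant in [14]. The upper inequality in Theorem 1 is of that type, and we do not claim it as new. The use of o-minimality to control gradient trajectories goes back to Kurdyka [16]. Damping by a norm penalty, or dry friction, is studied in [17].

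## II. Problem Formulation

There are $J\ge2$ links. Transmitter $j$ uses a precoder matrix $V_j$, and $H_{ij}$ is its channel to receiver $i$. The noise covariance is $I$. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$, with norm $\|\cdot\|$, and use $\|\cdot\|_2$ for the spectral norm. Throughout,

$$\|H_{ij}\|_2^2\le S,\qquad S\ge2,\qquad 0<w_i\le1,\qquad 0<\epsilon\le1 .$$

The *size* of the network consists of $J$ and the numbers of antennas and streams. Let $n$ be the real dimension of $V=(V_1,\dots,V_J)$.

Define the linear maps $X_i(V)=H_{ii}V_i$, $Z_i(V)=[H_{ij}V_j]_{j\ne i}$ and $T_i=[X_i,Z_i]$, and put $Y_i=I+Z_iZ_i^H$. With

$$g(X,Y)=\log\det(I+X^HY^{-1}X),\qquad \ell(T)=\log\det(I+TT^H),$$

the problem is to maximize

$$f(V)=\sum_i w_i\,g(X_i,Y_i)=\sum_i w_i\big[\ell(T_i)-\ell(Z_i)\big]\tag{1}$$

over $\mathcal V=\{V:\|V_j\|\le1\text{ for all }j\}$. The *KKT residual* $\chi(V)$ is the distance from $\nabla f(V)$ to the normal cone of $\mathcal V$ at $V$.

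### A. Classes of Minorizers

An MM step from $V^k$ selects a function $Q\le f$ on $\mathcal V$ with $Q(V^k)=f(V^k)$, and moves to a maximizer of $Q$ over $\mathcal V$. The selection may depend on the channels and on the whole history. We distinguish four classes.

- $Q$ is *concave* if it is concave on $\mathcal V$.
- $Q$ is *quadratic* if $Q=c+\operatorname{Re}(b^Hv)-v^HAv$, where $v=\operatorname{vec}V$ and $A\succeq0$ is Hermitian, and $Q\le f$ holds for all $V$, feasible or not.
- $Q$ is *separable quadratic* if, in addition, $A$ is block diagonal across transmitters.
- $Q$ is *interference-affine* if $Q=\sum_iw_i[\varphi_i(X_i)-\operatorname{tr}(\Lambda_iY_i)]$. Here $\varphi_i$ is any real function and $\Lambda_i$ is Hermitian. We require $\varphi_i(X)-\operatorname{tr}(\Lambda_iY)\le g(X,Y)$ for all $X$ and all $Y\succ0$, with equality at the current point.

WMMSE, FP, XMMSE, ICT and the methods of [8], [10] are interference-affine. The gradient-type method WSR-MM+ of [5] is separable quadratic.

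### B. Precoder Updates

For a matrix $T$, define

$$W_T(\Delta)=(I+TT^H)^{-1/2}\Delta\,(I+T^HT)^{-1/2},\qquad \|\Delta\|_T^2=\langle\Delta,W_T(\Delta)\rangle .$$

Let $\kappa=\log(1+JS)$ and

$$q_V(\Delta)=\sum_iw_i\Big(\kappa\|T_i(\Delta)\|_{T_i(V)}^2+\|Z_i(\Delta)\|_{Z_i(V)}^2\Big).\tag{2}$$

Section III shows that $f(V)+\langle\nabla f(V),\Delta\rangle-q_V(\Delta)$ is a quadratic minorizer of $f(V+\Delta)$. We call it the *balanced minorizer*.

For a friction $\theta\ge0$, a *$\theta$-step* replaces $V$ by $V+\Delta$, where $\Delta$ solves the convex program

$$G_\theta(V)=\max_{V+\Delta\in\mathcal V}\ \langle\nabla f(V),\Delta\rangle-q_V(\Delta)-\theta\|\Delta\| .\tag{3}$$

Since $G_\theta\ge0$ and the balanced minorizer lies below $f$,

$$f(V+\Delta)-f(V)\ge G_\theta(V)+\theta\|\Delta\|\ge0.\tag{4}$$

If $\Delta=0$, then $\chi(V)\le\theta$. Otherwise $\Delta$ also satisfies the optimality conditions of (3) with $\theta\|\cdot\|$ replaced by $\lambda\|\cdot\|^2$, where $\lambda=\theta/(2\|\Delta\|)$. Every nonzero $\theta$-step is therefore a quadratic MM step.

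The schedule has one integer parameter $L\ge1$. Set

$$\rho=\sqrt S/\epsilon,\quad m=n+1,\quad K=\rho^{4/L},\quad \beta=\lceil\rho^{1/(mL^2)}\rceil,\quad N=\lceil\beta^{mL+3}K\rho\rceil,$$

$$\theta_i=\frac{\epsilon}{2\beta^{i}},\qquad \gamma_r=K^r\rho^{-3},\qquad \eta_i=\frac{\gamma_{\lceil i/m\rceil}}{N}.$$

**Algorithm 1** Balanced MM with Nested Friction

**Input:** Channels, weights, $S$, $\epsilon$, $L$, and any $V\in\mathcal V$.

Call Sweep$(mL)$, and stop as soon as $\chi(V)\le\epsilon$. The procedure Sweep$(0)$ takes one $\theta_0$-step. For $i\ge1$, Sweep$(i)$ repeats the following two operations $\beta$ times:

1. Take $\theta_i$-steps as long as $G_{\theta_i}(V)>\eta_i$, but at most $N$ of them.
2. Call Sweep$(i-1)$.

**Output:** Precoders $V$.

## III. Complexity of Balanced Minorization

In this section, $C$ denotes constants that depend only on the size of the network and on $L$.

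### A. Derivation of the Minorizer

Write $\hat T=\begin{bmatrix}0&T\\T^H&0\end{bmatrix}$ and $\Psi(T)=(I+\mathrm i\hat T)^{-1}$. Up to factors of $-\mathrm i$, the blocks of $\Psi(T)$ are the inverse covariance, the MMSE filter and the MMSE matrix of the channel $T$. Let

$$\Phi(V)=\big(V,\ \Psi(T_1),\Psi(Z_1),\dots,\Psi(T_J),\Psi(Z_J)\big).$$

Since $\|\Psi\|_2\le1$, we have $\|\Phi\|\le C$ on $\mathcal V$ at every SNR.

**Theorem 1** (Balanced minorizer)**.** *For all matrices $T,\Delta$ of the same shape,*

$$-\log(1+\|T\|_2^2)\,\|\Delta\|_T^2\ \le\ \ell(T+\Delta)-\ell(T)-\langle\nabla\ell(T),\Delta\rangle\ \le\ \|\Delta\|_T^2 .\tag{5}$$

*Consequently, for $V\in\mathcal V$ and every $\Delta$,*

$$f(V+\Delta)\ge f(V)+\langle\nabla f(V),\Delta\rangle-q_V(\Delta).$$

*Moreover, with $B=\kappa\sqrt{JS}$,*

$$q_V(\Delta)\le B\,\|\Delta\|\,\|d\Phi(V)[\Delta]\| .\tag{6}$$

*Proof.* Let $P=I+\mathrm i\hat T$. The nonzero eigenvalues of $\hat T$ are the nonzero singular values of $T$ and their negatives, so $\det P=e^{\ell(T)}$. If $\lambda_k$ are the eigenvalues of $\mathrm iP^{-1}\hat\Delta$, the middle expression in (5) therefore equals

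$$\sum_k\big(\log|1+\lambda_k|-\operatorname{Re}\lambda_k\big).$$

Take one eigenvalue $\lambda$ with a unit eigenvector $z$. From $\mathrm i\hat\Delta z=\lambda Pz$ we get $\lambda=\mathrm ih/(1+\mathrm it)$, where $h=z^H\hat\Delta z$ and $t=z^H\hat Tz$ are real and $|t|\le\|T\|_2$. Hence

$$2\big(\log|1+\lambda|-\operatorname{Re}\lambda\big)=\log\frac{1+(t+h)^2}{1+t^2}-\frac{2th}{1+t^2}.$$

By concavity of the logarithm, this is at most $h^2/(1+t^2)=|\lambda|^2$. The scalar XMMSE inequality [7, Sec. III] states that it is at least $-a_{\mathrm X}h^2$, where

$$a_{\mathrm X}=\frac{\log(1+t^2)}{t^2}-\frac1{1+t^2}\le\frac{\log(1+t^2)}{1+t^2},$$

with $a_{\mathrm X}=0$ at $t=0$. So it is at least $-\log(1+\|T\|_2^2)|\lambda|^2$.

The matrix $P$ is normal. Write $P=U|P|$, where $U$ is unitary and commutes with $|P|=(I+\hat T^2)^{1/2}$. Then $P^{-1}\hat\Delta$ is similar to $U^H|P|^{-1/2}\hat\Delta|P|^{-1/2}$. Schur's inequality gives

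$$\sum_k|\lambda_k|^2\le\big\||P|^{-1/2}\hat\Delta|P|^{-1/2}\big\|^2=2\|\Delta\|_T^2,$$

which proves (5). For the minorization, apply the left inequality to $T_i$ and the right one to $Z_i$ in (1), using $\|T_i(V)\|_2^2\le JS$.

Finally, $d\Psi(T)[\Delta]=-\mathrm iP^{-1}\hat\Delta P^{-1}$ has norm $\sqrt2\|W_T(\Delta)\|$. Thus

$$\|\Delta\|_T^2\le\|\Delta\|\,\|d\Psi(T)[\Delta]\|/\sqrt2 .$$

Both $\|T_i(\Delta)\|$ and $\|Z_i(\Delta)\|$ are at most $\sqrt S\|\Delta\|$, and $\kappa\ge1$. Summing the $2J$ terms of (2) by Cauchy–Schwarz gives (6). □

We will also use the following bounds on $\mathcal V$:

$$0\le f\le C\kappa,\quad \|\nabla f\|\le C\sqrt S,\quad \|\nabla^2f\|_2\le C\kappa S,\quad q_V(\Delta)\le C\kappa S\|\Delta\|^2.\tag{7}$$

The second follows from $\nabla\ell(T)=2(I+TT^H)^{-1}T$, whose spectral norm is at most one. The last two follow from (5) and $\|\Delta\|_T\le\|\Delta\|$.

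Inequality (6) already gives an explicit guarantee without friction. It uses a weaker notion of stationarity, in which a move is measured by its effect on precoders and receivers together.

**Corollary 2.** *Let $d$ be the total number of streams, and take $0$-steps from any feasible point. One of the first $\lceil4d\kappa^2\sqrt{JS}/\epsilon^2\rceil$ iterates satisfies $\langle\nabla f(V),\Delta\rangle\le\epsilon$ whenever $V+\Delta\in\mathcal V$ and $\|d\Phi(V)[\Delta]\|\le1$.*

*Proof.* Since $0\le f\le d\kappa$, (4) shows that one of these iterates has $G_0(V)\le\epsilon^2/(4B)$. Test (3) with $t\Delta$, where $t=\epsilon/(2B)$. By (6), $t\langle\nabla f(V),\Delta\rangle\le G_0(V)+Bt^2\le t\epsilon$. □

### B. Iteration Complexity of Algorithm 1

The main result concerns the ordinary KKT residual.

**Theorem 3** (Upper bound)**.** *For each network size and each $L\ge1$ there is $\rho_0$ with the following property. Whenever $\sqrt S/\epsilon\ge\rho_0$, for all channels, weights and initial points allowed in Section II, Algorithm 1 reaches $\chi(V)\le\epsilon$ after solving at most*

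$$(\sqrt S/\epsilon)^{1+8/L}$$

*subproblems of the form (3).*

If $\sqrt S/\epsilon<\rho_0$, one can run the algorithm with a smaller $\epsilon$. This gives the bound $O((\sqrt S/\epsilon)^{1+\delta})$ for every $\delta>0$.

Low friction permits long moves, while high friction suppresses drift and lets the sensitive directions settle. The proof shows that a lack of progress at $m$ successive friction levels would produce $m$ independent directions in $\mathbb R^n$.

We use the fact that the real field with the exponential function is o-minimal [18]. A *definable family* is one described by a fixed first-order formula in real arithmetic and $\exp$, with real parameters. The following standard facts [19, Chs. 3, 6, 7] hold with bounds independent of the parameters.

- **(F1)** Subsets of $\mathbb R$ in a definable family have a bounded number of connected components.
- **(F2)** From a definable family of nonempty sets, one can choose points by a definable function of the parameters.
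- **(F3)** Functions of one variable in a definable family are piecewise monotone and $C^1$, with a bounded number of pieces. Definable functions on an open cube are $C^1$ almost everywhere.

We regard the channels, weights and all constants of the algorithm as parameters. Then $f$, $\Phi$ and $G_\theta$ belong to definable families determined by the size of the network.

We first describe the points at which a step gains little.

**Lemma 4.** *Let $V\in\mathcal V$, $0<\theta,\eta\le1$ and $G_\theta(V)\le\eta$. Put $\sigma_j(V)=\log(1-\|V_j\|^2+\eta/B)$. There is a vector $\zeta$ with $\|\zeta\|\le1$ such that, for all $\xi$,*

$$|\langle\nabla f(V)-\theta\zeta,\xi\rangle|\le C\sqrt{\eta B\,\|\xi\|\,\|d\Phi(V)[\xi]\|}+C\eta\sum_j|d\sigma_j(V)[\xi]| .$$

*Proof.* Let $\Delta$ solve (3), and let $q_V(\cdot,\cdot)$ be the real bilinear form of $q_V$. The KKT conditions give a subgradient $\zeta$ of the norm at $\Delta$ and multipliers $\mu_j\ge0$ with

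$$\langle\nabla f(V)-\theta\zeta,\xi\rangle=2q_V(\Delta,\xi)+2\sum_j\mu_j\langle V_j+\Delta_j,\xi_j\rangle .\tag{8}$$

Here $\mu_j=0$ unless $\|V_j+\Delta_j\|=1$. Taking $\xi=\Delta$ yields

$$G_\theta(V)=q_V(\Delta)+\sum_j\mu_j\big(1-\|V_j\|^2+\|\Delta_j\|^2\big),$$

so each of these nonnegative terms is at most $\eta$. Next take $\xi$ equal to $V_j+\Delta_j$ in block $j$ and zero elsewhere. By (7), this gives $\mu_j\le CB$. Therefore

$$2\mu_j|\langle V_j,\xi_j\rangle|=\mu_j\big(1-\|V_j\|^2+\eta/B\big)\,|d\sigma_j[\xi]|\le C\eta\,|d\sigma_j[\xi]|,$$

$$\mu_j|\langle\Delta_j,\xi_j\rangle|\le C\sqrt{\eta B}\,\|\xi\|,\qquad |q_V(\Delta,\xi)|\le\sqrt{\eta\,q_V(\xi)} .$$

Insert these in (8), and use (6) and $\|\xi\|\le\|d\Phi[\xi]\|$. □

The *gain* of a step or of a call is the increase in $f$ during it.

**Lemma 5** (Amplification)**.** *Let $\rho$ be sufficiently large and $0\le r<L$. Suppose that, in a run of Algorithm 1, every completed call of Sweep$(rm)$ gains at least $\gamma_r$. Then every completed call of Sweep$((r+1)m)$ gains at least $\gamma_{r+1}$.*

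*Proof.* Write $\gamma=\gamma_r$, $\eta=K\gamma/N\le1$ and $\vartheta_i=\theta_{rm+i}$. Refer to Sweep$(rm+i)$ as a *level-$i$ call*, for $0\le i\le m$.

Suppose that some level-$m$ call gains less than $K\gamma$, and consider only calls within it. No loop at levels $1,\dots,m$ takes $N$ steps, because each such step gains more than $\eta$. Hence every subcall of a level-$i$ call, $i\ge1$, starts in

$$\mathcal C_i=\{V\in\mathcal V:G_{\vartheta_i}(V)\le\eta\}.$$

All frictions in a level-$i$ call are at least $\vartheta_i$. By (4), any two of its iterates satisfy

$$\|V-V'\|\le|f(V)-f(V')|/\vartheta_i .\tag{9}$$

*Step 1: From iterates to intervals.* Let $A>1$ be a constant chosen below, and let $\mathcal B_0=\{(V,\Gamma):\Gamma\ge\gamma\}$. For $i\ge1$, let $E_i(V,\Gamma,\bar p,h)$ be the set of values $f(p)$ over all $p\in\mathcal C_i$ with

$$\|p-\bar p\|\le\frac h{\vartheta_i},\qquad (p,h)\in\mathcal B_{i-1},\qquad |f(p)-f(V)|\le\Gamma,\qquad \|p-V\|\le\frac\Gamma{\vartheta_i}.\tag{10}$$

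Declare $(V,\Gamma)\in\mathcal B_i$ if, for some $\bar p$ and some $0<h\le\Gamma$, this set contains an open interval of length $h/A$. Membership in $\mathcal B_i$ is preserved when $\Gamma$ increases.

These sets form definable families in which $A$ is one more parameter. By (F1), each $E_i$ has at most $C_0$ components, where $C_0\ge1$ does not depend on $A$. Set $A=(C_0+1)^{8mL}$.

We claim that a level-$i$ call that starts at $V$ and gains $\Gamma$ has $(V,\Gamma)\in\mathcal B_i$. For $i=0$ this is the hypothesis. For $i\ge1$, consider the values of $f$ at the starting points of its $\beta$ subcalls. They are at least $\gamma$ apart and lie in an interval of length $K\gamma$.

Some $C_0+2$ of these values have a span $h$ that is at most $A$ times their smallest gap. Otherwise, greedy selection would cover the values in any interval of length $D$ by $C_0+1$ intervals of length $D/A$. Repeating this until the length falls below $\gamma$ would give

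$$\beta\le(C_0+1)^{1+\log K/\log A}=(C_0+1)\rho^{1/(2mL^2)},$$

which is false for large $\rho$.

Let $\bar p$ be the first of the selected starting points, and note that $h\le\Gamma$. For each selected point except the last, the subcall starting there gains at most $h$. By induction and (9), that point satisfies (10). So $E_i$ contains $C_0+1$ values that are at least $h/A$ apart. Two of them lie in one component, which proves the claim. In particular, $\mathcal B_m$ is nonempty.

*Step 2: An $m$-parameter family.* Start from an element of $\mathcal B_m$ and apply (F2) at levels $m,m-1,\dots,1$. We obtain definable functions $p_i,\bar p_i,\bar f_i,h_i$ of $t\in(0,1)^m$ with

$$p_i\in\mathcal C_i,\qquad f(p_i)=\bar f_i+t_ih_i/A,\qquad \|p_i-\bar p_i\|\le h_i/\vartheta_i .$$

The functions $\bar p_i,\bar f_i,h_i$ depend only on $t_{i+1},\dots,t_m$. Also $\gamma\le h_1\le\dots\le h_m$, and for $i\ge2$,

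$$|f(p_{i-1})-f(p_i)|\le h_i,\qquad \|p_{i-1}-p_i\|\le h_i/\vartheta_{i-1}=h_i/(\beta\vartheta_i).$$

By telescoping, for $l\le i$ the functions

$$\frac{\vartheta_i(p_i-\bar p_i)}{h_i},\qquad \frac{\beta\vartheta_i(p_l-p_i)}{h_i},\qquad \frac{f(p_l)-\bar f_i}{h_i},\qquad \Phi(p_l),\qquad \frac{\sigma_j(p_l)}{\log\rho}$$

are all bounded by $C$. For the last one we used $\eta/B\ge\rho^{-C}$.

By (F3), the derivative of each of them in $t_i$ has integral norm at most $C$ along every line parallel to the $t_i$-axis. By Fubini's theorem, there is a point $t$ at which all the functions above are differentiable and all these derivatives are bounded by $C$.

At this point put $\xi_{li}=\partial p_l/\partial t_i$ and $e_i=\vartheta_i\xi_{ii}/h_i$. Because $\bar p_i,\bar f_i,h_i$ do not depend on $t_i$, we have, for $l\le i$,

$$\|e_i\|\le C,\qquad \Big\|\frac{\vartheta_i\xi_{li}}{h_i}-e_i\Big\|\le\frac C\beta,\qquad |\langle\nabla f(p_l),\xi_{li}\rangle|\le Ch_i,\tag{11}$$

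together with $\|d\Phi(p_l)[\xi_{li}]\|\le C$ and $|d\sigma_j(p_l)[\xi_{li}]|\le C\log\rho$.

*Step 3: Too many independent directions.* Let $\zeta_l$ be the vector from Lemma 4 at $p_l$. We have $\eta\le Kh_i/N$ and $\vartheta_i\ge\epsilon/(2\beta^{mL})$. The choice of $N$ and the bound $\kappa\le C\log\rho$ then give, for large $\rho$,

$$\frac{\eta B}{h_i\vartheta_i}\le\frac{C\kappa}{\beta^3}\le\frac1{\beta^2},\qquad \frac{\eta\log\rho}{h_i}\le\frac1\beta .$$

Since $\|\xi_{li}\|\le Ch_i/\vartheta_i$, Lemma 4 yields

$$|\langle\nabla f(p_l)-\vartheta_l\zeta_l,\xi_{li}\rangle|\le Ch_i/\beta\qquad(l\le i).\tag{12}$$

For $l=i$ we know that $\langle\nabla f(p_i),\xi_{ii}\rangle=h_i/A$, so $|\langle\zeta_i,e_i\rangle-1/A|\le C/\beta$. For $l<i$, (11) and (12) give

$$|\langle\zeta_l,e_i\rangle|\le C\vartheta_i/\vartheta_l+C/\beta\le C/\beta .$$

The $m\times m$ matrix $(\langle\zeta_l,e_i\rangle)$ thus has bounded entries and determinant $A^{-m}+O(1/\beta)$. It is nonsingular for large $\rho$. This is impossible, because $e_1,\dots,e_m$ lie in $\mathbb R^n$ and $m>n$. □

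*Proof of Theorem 3.* Suppose that Sweep$(mL)$ is completed without reaching $\chi\le\epsilon$. For a $\theta_0$-step, the optimality conditions of (3) and the bounds (7) give

$$\epsilon<\chi(V+\Delta)\le\epsilon/2+C\kappa S\|\Delta\| .$$

By (4), the step gains at least $\epsilon^2/(C\kappa S)$, which exceeds $\gamma_0=\rho^{-3}$ for large $\rho$. Applying Lemma 5 $L$ times shows that the whole run gains at least $\gamma_L=\rho$. For large $\rho$ this contradicts $0\le f\le C\kappa$.

Each loop solves at most $N+1$ subproblems. By induction on the depth, the total is at most

$$(2\beta)^{mL}(N+1)\le C\beta^{2mL+3}K\rho\le C\rho^{1+7/L},$$

which is at most $\rho^{1+8/L}$ for large $\rho$. □

### C. Comparison with WMMSE and XMMSE

Express $\Delta$ in the singular bases of $Z_i$, with singular values $s_k$ padded by zeros. Linearizing $\log\det Y_i$ in $Y_i$ charges entry $(k,l)$ the weight $(1+s_k^2)^{-1}$. The balanced minorizer charges it

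$$(1+s_k^2)^{-1/2}(1+s_l^2)^{-1/2}.$$

Suppose that $s_k=0$ and $s_l^2$ is of order $S$. The entry then rotates strong interference toward an interference-free direction. The one-sided weight is $1$, as if the receiver could not follow the rotation, while the balanced weight is of order $S^{-1/2}$. In exchange, the weight of the transposed entry rises from order $S^{-1}$ to order $S^{-1/2}$. The balanced minorizer therefore does not dominate XMMSE pointwise. Its advantage is in the iteration count.

## IV. Lower Bounds on a Four-Link Network

**Theorem 6** (Lower bounds)**.** *There are absolute constants $c,\epsilon_0,S_0>0$ with the following property. For all $S\ge S_0$ and $\epsilon\le\epsilon_0$, there are an initial point and a network with four single-stream links, unit weights and at most three antennas per node, on which $\chi(V^k)\le\epsilon$ requires*

*(a) $k\ge cS^{1/4}$ if all minorizers are concave;*

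*(b) $k\ge c\sqrt S/\epsilon$ if all minorizers are quadratic;*

*(c) $k\ge cS/\epsilon$ if all minorizers are separable quadratic, or if all are interference-affine.*

### A. The Network

Let $s=S/2$ and $\omega\in[0,1]$. The four precoders are $a=(a_0,a_1)$, $b=(b_0,b_1,b_2)$ and two scalars $z_3,z_4$. Receivers 1 and 2 have one antenna and no interference, with

$$X_1=\sqrt s\,(a_0+\omega a_1),\qquad X_2=\sqrt s\,b_1 .$$

Receivers 3 and 4 have two antennas and hear interference only from transmitters 1 and 2. Omitting zero columns,

$$X_i=\sqrt s\begin{bmatrix}0\\z_i\end{bmatrix},\qquad Z_3=\sqrt s\begin{bmatrix}a_0&b_0\\a_1&b_1\end{bmatrix},\qquad Z_4=\sqrt s\begin{bmatrix}a_0&b_1\\a_1&b_2\end{bmatrix}.$$

All channels satisfy $\|H_{ij}\|_2^2\le S$. Put $D_3=a_0b_1-a_1b_0$ and $D_4=a_0b_2-a_1b_1$. The WSR is

$$f_\omega=\log(1+s|a_0+\omega a_1|^2)+\log(1+s|b_1|^2)+\sum_{i=3,4}\log\Big(1+\frac{s|z_i|^2}{\nu_i}\Big),$$

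where

$$\nu_3=1+\frac{|a_1|^2+|b_1|^2+s|D_3|^2}{1/s+|a_0|^2+|b_0|^2},\qquad \nu_4=1+\frac{|a_1|^2+|b_2|^2+s|D_4|^2}{1/s+|a_0|^2+|b_1|^2}.$$

Write $x=a_1/a_0$. Interference is aligned at both receivers when $b$ is proportional to $(1,x,x^2)$, so high rates occur only on a narrow curved ridge. Define

$$\Omega_M=\{V:\|V\|\le M,\ f_\omega(V)\ge4\log s-M\},$$

which may contain infeasible points.

**Lemma 7.** *Fix $M$. For large $s$, and with constants depending only on $M$, every $V\in\Omega_M$ has all seven coordinates bounded away from zero and satisfies*

$$b=b_0(1,x,x^2)+O(s^{-1/2}).\tag{13}$$

*If $V$, $V'$ and their midpoint lie in $\Omega_M$, then $|x-x'|=O(s^{-1/4})$.*

*Proof.* Each rate is at most $\log s+O(1)$, so each is also at least $\log s-O(1)$. Hence $|a_0+\omega a_1|$, $|b_1|$, $|z_3|$ and $|z_4|$ are bounded below. Also $\nu_i=O(1)$, which gives $D_i=O(s^{-1/2})$.

At least one of $|a_0|,|a_1|$ is bounded below. The identities $a_1b_0=a_0b_1-D_3$ and $a_0b_2=a_1b_1+D_4$ then bound all of $|a_0|,|a_1|,|b_0|,|b_2|$ from below and give (13).

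Each $D_i$ is bilinear in $(a,b)$ and is $O(s^{-1/2})$ at $V$, $V'$ and their midpoint. Therefore $F_i=D_i(a,b')+D_i(a',b)$ is $O(s^{-1/2})$. Substituting (13) gives

$$F_4-xF_3=a_0b_0'(x'-x)^2+O(s^{-1/2}),$$

which proves the last statement. □

### B. Proof of Theorem 6

In this proof, $c$ and $C$ denote absolute positive constants.

*The initial point.* The feasible point $a=(1,1)/\sqrt2$, $b=(1,1,1)/\sqrt3$, $z_3=z_4=1$ has $f_0\ge4\log s-4$. Let $V^0$ maximize $f_0$ over $\mathcal V$. The rotation

$$(a_1,b_1,b_2)\mapsto(e^{\mathrm i\phi}a_1,\ e^{\mathrm i\phi}b_1,\ e^{2\mathrm i\phi}b_2)$$

preserves $f_0$ and $\mathcal V$. By Lemma 7, we may therefore assume that $x^0$ is purely imaginary with $\operatorname{Im}x^0\ge2c_1$, for an absolute constant $c_1>0$.

Then $f_\omega(V^0)\ge f_0(V^0)$. MM steps do not decrease $f=f_\omega$, so all iterates lie in $\Omega_4$. On that set, $f_\omega-f_0\le2\log(1+\omega|x|)\le C\omega$. Since $V^0$ maximizes $f_0$, the gains $\Gamma_k=f(V^{k+1})-f(V^k)$ satisfy

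$$\sum_k\Gamma_k\le C\omega .\tag{14}$$

The velocity of the rotation is bounded and orthogonal to the normal cone of $\mathcal V$. The derivative of $f_\omega$ along it is

$$-\frac{2\omega s|a_0|^2\operatorname{Im}x}{1+s|a_0+\omega a_1|^2}.$$

Thus $\chi(V^k)\ge c_2\omega$ whenever $|x^k-x^0|\le c_1$, for an absolute constant $c_2>0$. Choose $\epsilon_0=\min\{1,c_2/2\}$ and $\omega=2\epsilon/c_2$. Then

$$\chi(V^k)\le\epsilon\quad\Longrightarrow\quad|x^k-x^0|>c_1 .\tag{15}$$

It remains to bound how far $x$ can move in one step from $V$ to $V^+=V+\Delta$ with gain $\Gamma$.

*Concave minorizers.* At the midpoint of the step, $f\ge Q\ge f(V)$. Lemma 7 gives $|x^+-x|\le Cs^{-1/4}$, and (15) proves (a).

*Quadratic minorizers.* Assume $\Delta\ne0$. For complex $t$, write

$$Q(V+t\Delta)=f(V)+\operatorname{Re}(\mu t)-\alpha|t|^2,\qquad\alpha\ge0.$$

Since $t=1$ maximizes this over $[0,1]$, we have $\operatorname{Re}\mu\ge2\alpha$. Hence

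$$\alpha\le Q(V^+)-f(V)\le\Gamma,\qquad f(V+t\Delta)\ge f(V)-\alpha t^2\quad(t\ge0).\tag{16}$$

We next show that $\alpha\ge\|\Delta\|^2$. Suppose not. For complex $t$ with $|t|\le3/\|\Delta\|$, the points $V\pm t\Delta$ have norm at most $5$, and

$$f(V+t\Delta)+f(V-t\Delta)\ge2f(V)-2\alpha|t|^2\ge2f(V)-18 .$$

Also $f(V-t\Delta)\le4\log s+C$. So all these points lie in $\Omega_M$ for an absolute constant $M$. However, some coordinate of $\Delta$ has modulus at least $\|\Delta\|/\sqrt7$. That coordinate of $V+t\Delta$ vanishes for some $|t|\le3/\|\Delta\|$, contradicting Lemma 7.

Let $\tau=\alpha^{-1/2}$. By (16) and $\tau\|\Delta\|\le1$, the segment from $V$ to $V+\tau\Delta$ lies in $\Omega_5$. Write $x(t)$ and $a_0(t)$ for the values at $V+t\Delta$. Lemma 7 gives $|x(\tau)-x(0)|\le Cs^{-1/4}$.

The quantity $a_0(t)(x(t)-x(0))$ is proportional to $t$. Since $|a_0(\tau)|$ is bounded above and $|a_0(1)|$ is bounded below,

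$$|x^+-x|\le\frac C\tau\,|x(\tau)-x(0)|\le Cs^{-1/4}\sqrt\Gamma .\tag{17}$$

Summing with Cauchy–Schwarz and (14) gives $|x^k-x^0|\le Cs^{-1/4}\sqrt{k\omega}$. With (15), this proves (b).

*Separable quadratic minorizers.* Repeat the preceding argument with $\Delta$ replaced by its first block, assuming that block is nonzero. By separability, $t=1$ still maximizes $Q$ along the segment, and the resulting increase in $Q$ is still at most $\Gamma$.

Now $b$ is constant along the line. By (13), both $x(\tau)$ and $x(0)$ equal $b_1/b_0+O(s^{-1/2})$. So (17) improves to $|x^+-x|\le C\sqrt{\Gamma/s}$, and $k\ge cS/\epsilon$ follows.

*Interference-affine minorizers.* For a $2\times2$ matrix $Y\succ0$, put

$$u(Y)=Y_{21}/Y_{11},\qquad \nu(Y)=Y_{22}-|Y_{21}|^2/Y_{11}.$$

Then $g(X_3,Y)=\log(1+s|z_3|^2/\nu(Y))$. Let $u$ and $u^+$ be the values of $u(Y_3)$ at $V$ and $V^+$. The differential of $\nu$ at the current $Y_3$ is the linear function

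$$Y\mapsto Y_{22}-2\operatorname{Re}(\bar uY_{21})+|u|^2Y_{11}=\nu(Y)+Y_{11}|u(Y)-u|^2 .$$

The function $g(X_3,Y)+\operatorname{tr}(\Lambda_3Y)$ is minimized at the current $Y_3$. This forces

$$\operatorname{tr}(\Lambda_3Y)=\pi\big[\nu(Y)+Y_{11}|u(Y)-u|^2\big],\qquad \pi=\frac{s|z_3|^2}{\nu_3(\nu_3+s|z_3|^2)}\ge c .$$

Apply the minorization inequality at $(X_3^+,Y')$, where $Y'\succ0$ has $u(Y')=u$ and $\nu(Y')=\nu_3^+$. It gives $\varphi_3(X_3^+)-\pi\nu_3^+\le g(X_3^+,Y_3^+)$. The surrogate terms of the other links are at most their rates, so

$$f(V)\le Q(V^+)\le f(V^+)-\pi\,(Y_3^+)_{11}|u^+-u|^2 .$$

Since $(Y_3^+)_{11}\ge s|a_0^+|^2\ge cs$, we obtain $|u^+-u|\le C\sqrt{\Gamma/s}$. By (13),

$$u=\frac{s(a_1\bar a_0+b_1\bar b_0)}{1+s(|a_0|^2+|b_0|^2)}=x+O(s^{-1/2}).$$

Summing the increments of $u$ and using (14) gives

$$|x^k-x^0|\le C\sqrt{k\omega/s}+Cs^{-1/2}.$$

With (15), this completes the proof of (c). □

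## V. Conclusion

For MIMO interference channels of fixed size, the balanced minorizer with nested friction reaches KKT residual $\epsilon$ within $O((\sqrt S/\epsilon)^{1+\delta})$ subproblems for any fixed $\delta>0$. Already with four links, neither exponent can be improved by globally valid Hermitian quadratic minorizers. Interference-affine minorizers need $\Omega(S/\epsilon)$ iterations in the worst case, however tight they are. Within the quadratic class, the improvement requires coupling the transmitters in the subproblem.

These results count subproblems, and each of ours is more expensive than a WMMSE update. The threshold $\rho_0$ in Theorem 3 is not explicit and may be very large, and we have not tested the method numerically. The lower bounds do not cover extrapolation. It remains open whether the iteration without friction attains the same bound on the KKT residual, and where between $1/4$ and $1/2$ the optimal SNR exponent for general concave minorizers lies.

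## References

[1] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

[2] S. S. Christensen, R. Agarwal, E. de Carvalho, and J. M. Cioffi, "Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, pp. 4792–4799, 2008.

[3] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, no. 9, pp. 4331–4340, 2011.

[4] K. Shen and W. Yu, "Fractional programming for communication systems—Part I: Power control and beamforming," *IEEE Trans. Signal Process.*, vol. 66, no. 10, pp. 2616–2630, 2018.

[5] Z. Zhang, Z. Zhao, K. Shen, D. P. Palomar, and W. Yu, "Discerning and enhancing the weighted sum-rate maximization algorithms in communications," arXiv:2311.04546.

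[6] Z. Yang and Z. Zhao, "From WMMSE to XMMSE: An old melody sung in a fast new tune," in *Proc. IEEE ICASSP*, 2026, pp. 21151–21155.

[7] Z. Yang and Z. Zhao, "Optimal quadratic minorization for weighted sum-rate maximization in interference channels," manuscript.

[8] Z. Jiao, X. Yi, S. Jin, and G. Caire, "Surrogate-enhanced fractional programming for MIMO device-to-device interference networks," arXiv:2609.36586.

[9] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794.

[10] K. Shen, "Enhanced fractional programming for beamforming and its connection to Legendre transform," arXiv:2612.44929.

[11] K. Shen, Z. Zhao, Y. Chen, Z. Zhang, and H. V. Cheng, "Accelerating quadratic transform and WMMSE," *IEEE J. Sel. Areas Commun.*, vol. 42, no. 11, pp. 3110–3124, 2024.

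[12] M. Shao, W.-K. Ma, Y.-F. Liu, and M. Xu, "First-order methods for multiuser MISO sum-rate maximization: Part I—Unified convergence analysis for WMMSE and gradient-based methods," arXiv:2612.45883.

[13] J. Park, Y. Sung, and H. V. Poor, "On beamformer design for multiuser MIMO interference channels," arXiv:1011.6121.

[14] C. Kümmerle and C. M. Verdun, "Escaping saddle points in ill-conditioned matrix completion with a scalable second order method," arXiv:2009.02905.

[15] C. Kümmerle, T. Masak, and D. Stöger, "Tight majorizations and convergence rates of nuclear norm minimization IRLS," arXiv:2608.23765.

[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, no. 3, pp. 769–783, 1998.

[17] S. Adly and H. Attouch, "Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping," *SIAM J. Optim.*, vol. 30, no. 3, pp. 2134–2162, 2020.

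[18] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, no. 4, pp. 1051–1094, 1996.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
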